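# A CRITICAL SMOOTHNESS FOR EFFICIENT MAXIMUM LIKELIHOOD ESTIMATION IN A FAMILY OF SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimator of the centre $\theta$ of a symmetric scale mixture $\int z^{-1}\phi((x-\theta)/z)\,d\eta(z)$, where $\eta$ ranges over all distributions on a known compact interval in $(0,\infty)$. The kernel $\phi$ is a positive combination of the Cauchy density and $(1-|x|)_+^a$, with $0<a<1/2$, and the true mixing distribution has a density of bounded variation. For each such $a$ the centre can be estimated efficiently at rate $\sqrt n$. We show that maximum likelihood is efficient if $a>(\sqrt2-1)/2$, although the kernel has infinite Fisher information. If $a<(\sqrt2-1)/2$, its error is $n^{-(2a+4)/(9-4a^2)+o_P(1)}$, which exceeds the error of the sample median by a power of $n$.

*AMS subject classifications.* 62G20, 62F12.

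*Key words and phrases.* Maximum likelihood, semiparametric mixture, profile likelihood, cusp, lower bound, anti-concentration.

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from the density $p_\eta(x-\theta)$, where

$$p_\eta(x)=\int\phi_z(x)\,d\eta(z),\qquad \phi_z(x)=\frac1z\,\phi\Big(\frac xz\Big).$$

The kernel $\phi$ is a known symmetric density, $\theta$ is real, and $\eta$ belongs to the set $H$ of all probability distributions on a known interval $[m,M]\subset(0,\infty)$. The estimator $(\hat\theta_n,\hat\eta_n)$ of Kiefer and Wolfowitz (1956) is a maximizer over $\mathbb R\times H$ of

$$\ell(\theta,\eta)=\sum_{i=1}^n\log p_\eta(X_i-\theta).$$

Van der Vaart (1996, Section 6) proves that $\hat\theta_n$ is asymptotically efficient when $\phi$ is twice continuously differentiable, has finite Fisher information and satisfies envelope conditions, which hold for the normal and logistic densities. Of his three examples this one has the most favourable structure. By symmetry the score for $\theta$ is already the efficient score, and it has mean zero whichever mixing distribution is plugged in. Only the regularity of the kernel is at issue.

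Since mixing smooths, the true density may be regular even when the kernel is rough. It is then natural to ask whether smoothness of the kernel is needed by the estimator or only by the proof. We answer this for a family of positive, continuous, unimodal kernels with cusps of order $a\in(0,1/2)$, assuming that the true mixing distribution has a density of bounded variation. The $L_2$-modulus of continuity of these kernels has exponent $s=a+1/2$, and the critical value turns out to be $s=1/\sqrt2$. Above it the estimator is efficient, so finite Fisher information of the kernel is not necessary. Below it the estimator is not $\sqrt n$-consistent, and we determine the exponent of its rate by matching upper and lower bounds.

Further efficiency theorems for mixtures are given by Murphy and Van der Vaart (1996, 2000); see Franssen, Nguyen and Van der Vaart (2024) for a recent account and a Bayesian counterpart. These arguments rest on square integrable scores near the true parameter, which do not exist in our model. On the negative side, Ritov (2024) gives normal location-scale mixtures in which maximum likelihood is inconsistent because the scale can vanish. Our kernels have bounded likelihood ratios, and the estimator is consistent. We know of no published example of a mixture model of this kind in which it loses a power of $n$ against a regular estimator.

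Related questions arise under shape constraints. Laha (2019) obtains the upper bound $n^{-2/5}$ for the maximum likelihood estimator of the centre of a symmetric log-concave density and conjectures efficiency. For the corresponding question with a monotone nuisance function, see Groeneboom and Hendrickx (2018) and Balabdaoui, Durot and Jankowski (2019). These papers give no lower bound that excludes the rate $\sqrt n$. Our result also contrasts with the parametric theory, where a cusp of order $a$ improves the rate to $n^{-1/(1+2a)}$ [Prakasa Rao (1968)].

Section 2 states the result. Section 3 collects the tools and localizes the problem, and Section 4 proves the upper bounds. Sections 5 and 6 prove the lower bound.

**2. The main result.** Fix $0<a<1/2$ and let

$$\phi(x)=\frac{c_1}{1+x^2}+c_2(1-|x|)_+^a, \tag{2.1}$$

where $c_1,c_2$ are any positive constants for which $\phi$ integrates to one. The likelihood is continuous on $\mathbb R\times H$ and tends to zero as $|\theta|\to\infty$, uniformly in $\eta$. A maximizer therefore exists, and any measurable choice is allowed.

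We assume throughout that the true mixing distribution $\eta_0$ has a Lebesgue density of bounded variation, and write $p=p_{\eta_0}$. The information $I=\int p'^2/p$ is then finite and positive; see Section 3. Hence the sample median is $\sqrt n$-consistent, and the adaptive estimator of Stone (1975) attains the asymptotic variance $1/I$. On the other hand, $p_\eta'/p_\eta$ is not square integrable if $\eta$ has an atom. Thus condition (2.7) and the Donsker condition of Van der Vaart (1996) fail in every weak neighbourhood of $\eta_0$.

The following heuristic explains the exponents. Put

$$s=a+\tfrac12,\qquad h=n^{-1/(2+2s)}.$$

The fitted mixing distribution should have about $1/h$ atoms, each of mass about $h$. Each atom puts cusps into the fitted density, and moving $\theta$ by $t$ changes their contribution to the log likelihood by a random amount of order $\sqrt n\,ht^s$. If these contributions are roughly independent, they add up to a noise of order $(nh)^{1/2}t^s$. This noise competes with the usual curvature term $nt^2$, and the two are equal at

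$$t_n=n^{-\rho},\qquad \rho=\frac{2a+4}{9-4a^2}.$$

We have $\rho<1/2$ exactly when $s<1/\sqrt2$, that is, when $a<a^*=(\sqrt2-1)/2$.

Let $\operatorname{pl}(\theta)=\max_\eta\ell(\theta,\eta)$ be the profile log likelihood, and let $\lambda_n=2(\operatorname{pl}(\hat\theta_n)-\operatorname{pl}(\theta_0))$.

THEOREM 2.1. *Let $\phi$ be given by* (2.1), *and let $\eta_0\in H$ have a density of bounded variation.*

(i) *If $a^*<a<1/2$, then*

$$\sqrt n(\hat\theta_n-\theta_0)=-\frac1{I\sqrt n}\sum_{i=1}^n\frac{p'}{p}(X_i-\theta_0)+o_P(1).$$

*Thus $\hat\theta_n$ is asymptotically efficient. Moreover, $\lambda_n$ converges in distribution to $\chi^2_1$.*

(ii) *If $0<a<a^*$, then, in probability,*

$$\frac{\log|\hat\theta_n-\theta_0|}{\log n}\to-\rho>-\frac12,\qquad \frac{\log\lambda_n}{\log n}\to1-2\rho>0.$$

In case (ii) the usual likelihood ratio confidence sets therefore have coverage tending to zero. At $a=a^*$ the proof gives $|\hat\theta_n-\theta_0|\le n^{-1/2}(\log n)^C$ with probability tending to one. We do not decide efficiency at that single value, nor do we determine the subpolynomial factors in (ii).

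**3. Empirical processes and localization.** By equivariance take $\theta_0=0$. Let $P$ be the law of $X_1$ and $\|\cdot\|$ the norm of $L_2(P)$. Let $\|f\|_V$ be the sum of $\|f\|_\infty$ and the total variation of $f$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\preceq B$ for $A\le(\log n)^CB$, for all large $n$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. When the event depends on a parameter, this bound and all constants are understood to be uniform in the parameter.

We use three standard results.

(a) By Bernstein's inequality, a sum of independent variables, each bounded by $b$ and with total variance at most $v^2$, is within $\preceq v+b$ of its mean w.o.p. Suppose the summands are uniformly Hölder continuous in a bounded Euclidean parameter. A grid of mesh $n^{-C}$ then makes the bound simultaneous in the parameter, with an additional error $1/n$.

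(b) Let $\Phi$ be convex on $\mathbb R^n$ with Euclidean Lipschitz constant $b$, and let $e$ be uniform on $\{-1,1\}^n$. Then $\Phi(e)$ differs from a median by more than $x$ with probability at most $4\exp(-x^2/16b^2)$ [Talagrand (1996), Theorem 6.6].

(c) The uniform empirical process can be coupled with a Brownian bridge so that $\sqrt n$ times their uniform distance exceeds $C\log n+x$ with probability at most $Ce^{-cx}$. The same tail bound holds for the maximal difference between the first $n$ partial sums of independent fair signs and of suitably coupled independent standard normal variables [Komlós, Major and Tusnády (1975)].

We next record some properties of the model. Uniformly in $z\in[m,M]$, the function $\phi_z$ lies between two positive multiples of $(1+x^2)^{-1}$. Let $\beta(z)$ be $c_2z^{-1-a}$ times the density of $\eta_0$, extended by zero. By partial integration the cusps contribute

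$$-\frac1{1+a}\int(z-|x|)_+^{1+a}\,d\beta(z)$$

to $p(x)$. It follows that $p'$ and $\psi=p'/p$ are bounded and of bounded variation. In particular, $\log p$ is Lipschitz and

$$\int|p(x+u)+p(x-u)-2p(x)|\,dx\lesssim u^2. \tag{3.1}$$

For $\theta$ in a bounded set, the ratio $\phi_z(x-\theta)/p(x)$ is bounded away from zero and infinity, and is Hölder continuous of order $a$ in $(x,z,\theta)$. For large $|x|$ it is a smooth function of $1/x$. Hence, almost everywhere,

$$\Big|\frac{\partial}{\partial x}\frac{\phi_z(x-\theta)}{p(x)}\Big|\lesssim p(x)+(z-|x-\theta|)^{a-1}1\{|x-\theta|<z\}. \tag{3.2}$$

Define the even functions

$$r_z=\phi_z/p,\qquad r_\eta=p_\eta/p,\qquad g_\eta=\log r_\eta .$$

By (3.2) their norms $\|\cdot\|_V$ are uniformly bounded. Since $2a-2<-1$, it also follows that

$$\|r_z(\cdot+u)-r_z\|\lesssim|u|^s,\qquad |u|\le1. \tag{3.3}$$

Translating a function by a bounded amount changes its $L_2(P)$-norm by at most a constant factor. Finally, the mean value theorem gives

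$$\big|g_\eta(x)-g_\eta(y)-r_\eta(x)+r_\eta(y)\big|\lesssim|g_\eta(x)-g_\eta(y)|\,\big(|g_\eta(x)|+|g_\eta(y)|\big). \tag{3.4}$$

LEMMA 3.1. *W.o.p., simultaneously for all $f$ of bounded variation,*

$$\tfrac12n\|f\|^2-C(\log n)^2\|f\|_\infty\|f\|_V\le\sum f^2(X_i)\le2n\|f\|^2+C(\log n)^2\|f\|_\infty\|f\|_V .$$

*If the pairs $(X_i,\delta_i)$ are i.i.d. with $\delta_i\in\{0,1\}$ and $\Pr(\delta_i=1|X_i)\le\pi$, then w.o.p., simultaneously for all such $f$,*

$$\sum\delta_if^2(X_i)\preceq n\pi\|f\|^2+\|f\|_\infty\|f\|_V .$$

PROOF. Divide the line into $\lfloor n/(\log n)^2\rfloor$ intervals of equal probability. W.o.p. each interval contains between half and twice its expected number of observations. The oscillations of $f^2$ over the intervals sum to at most $2\|f\|_\infty\|f\|_V$. This proves the first assertion.

For the second, argue in the same way with $\lfloor n\pi/(\log n)^2\rfloor$ intervals. W.o.p. each contains at most $4(\log n)^2$ observations with $\delta_i=1$. If this number of intervals is zero, then $\sum\delta_i\le4(\log n)^2$ w.o.p., which suffices. □

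In particular, w.o.p. every interval of length $d\ge n^{-1/2}$ within a fixed bounded set contains between $cnd$ and $Cnd$ observations.

LEMMA 3.2. *Let $\Lambda(\theta)=\ell(\theta,\eta_0)-\ell(0,\eta_0)$ and $Z_n=-n^{-1/2}\sum\psi(X_i)$. W.o.p., $|\Lambda(\theta)|\preceq\sqrt n|\theta|+n\theta^2$ for all $|\theta|\le1$. Uniformly on any sequence of neighbourhoods shrinking to zero,*

$$\Lambda(\theta)=\sqrt n\,\theta Z_n-\tfrac12nI\theta^2+o_P(1+n\theta^2).$$

PROOF. Almost everywhere $\Lambda'(\theta)=-\sum\psi(X_i-\theta)$. This sum has mean $-n\int\psi(x)p(x+\theta)\,dx$, which is $O(n|\theta|)$ and equals $-nI\theta(1+o(1))$ as $\theta\to0$. Since $\|\psi\|_V<\infty$, the centred sum is $\preceq\sqrt n$ for all $\theta$ w.o.p., by (c). The translates of $\psi$ form a Donsker class and are continuous in $L_2(P)$. The centred sum is therefore $\sqrt nZ_n+o_P(\sqrt n)$, uniformly as $\theta\to0$. Integrate with respect to $\theta$. □

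Put $\varepsilon=h^{1+a}$, so that $n\varepsilon^2=\sqrt n\,h^s=1/h$. Up to logarithms, the rate in the next lemma is the one given by the entropy bound of Ball and Pajor (1990) for convex hulls. We include a direct proof.

LEMMA 3.3. *There are constants $C_0,C_1$ with the following property. Let*

$$\varepsilon_n=\varepsilon(\log n)^{C_0},\qquad H_n=\{\eta\in H:\|r_\eta-1\|\le\varepsilon(\log n)^{C_1}\}.$$

*Then $\Pr(|\hat\theta_n|\le\varepsilon_n)\to1$. W.o.p., for every $|\theta|\le\varepsilon_n$, all maximizers of $\ell(\theta,\cdot)$ belong to $H_n$.*

PROOF. For $|\theta|\ge1$,

$$\ell(\theta,\eta)\le Cn-\#\{i:|X_i|\le1\}\log\big(1+(|\theta|-1)^2\big),$$

whereas $\ell(0,\eta_0)/n$ has a finite limit. So $\hat\theta_n$ lies in a fixed bounded interval with probability tending to one. For $\theta$ in this interval put $f=p_\eta(\cdot-\theta)/p-1$, which has mean zero.

Let $\Pi$ be conditional expectation given a partition of the line into $\lceil1/h\rceil$ intervals of equal probability. W.o.p. all cell counts are within $\preceq\sqrt{nh}$ of their means, and then $|\sum\Pi f(X_i)|\preceq\sqrt{n/h}\,\|f\|$.

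The sum $\sum(f-\Pi f)(X_i)$ is affine in $\eta$, so it suffices to bound it when $\eta$ is a point mass. In that case (3.2) bounds the oscillation of $f$ on the $k$th cell from the nearest cusp by a multiple of $h+h^a(1+k)^{a-1}$. Hence $\|f-\Pi f\|\lesssim h^s$. By (a) the sum is $\preceq\sqrt n\,h^s=1/h$ in absolute value, for all $z$ and $\theta$.

Now use $\log(1+f)\le f-cf^2$ and Lemma 3.1. W.o.p., for all $(\theta,\eta)$ under consideration,

$$\ell(\theta,\eta)-\ell(0,\eta_0)\le-cn\|f\|^2+(\log n)^C/h. \tag{3.5}$$

Since $|P(-\infty,\theta]-\frac12|\le\|f\|$, we have $|\theta|\lesssim\|f\|$. The first assertion follows.

If $|\theta|\le\varepsilon_n$ and $\eta$ maximizes $\ell(\theta,\cdot)$, the left side of (3.5) is at least $\Lambda(\theta)\ge-(\log n)^C/h$. Then $\|f\|\preceq\varepsilon$, and $\|r_\eta-1\|\lesssim\|f\|+|\theta|\preceq\varepsilon$. □

Consequently, w.o.p., for all $|\theta|\le\varepsilon_n$,

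$$\operatorname{pl}(\theta)-\operatorname{pl}(0)=\Lambda(\theta)+F(\theta)-F(0),\qquad F(\theta)=\max_{\eta\in H_n}\sum g_\eta(X_i-\theta). \tag{3.6}$$

The rest of the paper shows that the increments of $F$ are governed by

$$\sigma(u)=(nh)^{1/2}|u|^s+|u|^{a/2}.$$

**4. Increments of the profile likelihood.** The first lemma improves (3.3) by a factor $h^{1/2}$ on $H_n$. The reason is that a mixing distribution which fits well cannot concentrate much mass on short intervals.

LEMMA 4.1. *Uniformly in $\eta\in H_n$ and $|u|\le h$,*

$$\|g_\eta\|_\infty\le n^{-c},\qquad \|g_\eta(\cdot+u)-g_\eta\|^2\preceq h|u|^{2s}.$$

PROOF. By (3.2), $r_\eta-1$ is uniformly Hölder continuous of order $a$ as a function of $P(-\infty,x]$. Therefore $\|r_\eta-1\|_\infty\lesssim\|r_\eta-1\|^{2a/(2a+1)}$, which gives the first bound.

Let $\chi$ be smooth, equal to zero on $(-\infty,-m/2]$ and to one on $[-m/4,\infty)$. Put $U=\chi(p_\eta-p)/\sqrt p$, so that its Lebesgue norm satisfies $\|U\|_2\preceq\varepsilon$. Since $r_\eta$ is even and $\log p$ is Lipschitz,

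$$\|g_\eta(\cdot+u)-g_\eta\|\preceq\|U(\cdot+u)-U\|_2+|u|\varepsilon .$$

Let $k(y)=(-y)_+^ae^y$ and $b(z)=c_2z^{-1-a}p(z)^{-1/2}$. Define measures by $d\mu=b\,d\eta$, $d\mu_0=b\,d\eta_0$ and $\nu=\mu-\mu_0$. Then

$$U=k*\nu+R,\qquad R=\int R_z\,d(\eta-\eta_0)(z),\qquad R_z=\frac{\chi\phi_z}{\sqrt p}-b(z)k(\cdot-z).$$

The functions $R_z$ are bounded in $L_2$, and their derivatives have uniformly bounded variation. This needs checking only near $x=z$. There the cusp terms combine to $(z-x)_+^aq(x)$, where $q(z)=0$ and $q'$ has bounded variation. The quotient $q(x)/(x-z)=\int_0^1q'(z+v(x-z))\,dv$ then has bounded variation too, and hence so does the derivative of $(z-x)_+^aq(x)$.

For the Fourier transforms we conclude that

$$\|\hat R\|_2\lesssim1,\qquad|\hat R(\omega)|\lesssim\omega^{-2},\qquad|\hat k(\omega)|^2=\Gamma(1+a)^2(1+\omega^2)^{-1-a}.$$

Because $a<1/2$, this yields

$$\int_{|\omega|\le1/h}|\hat\nu|^2\preceq h^{-2-2a}\varepsilon^2+1=2.$$

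As $\mu_0$ has a square integrable density, the same bound holds for $\hat\mu$.

We now use the positivity of $\mu$, by a classical device of Wiener. The function $\Delta(\omega)=(1-h|\omega|)_+$ has a nonnegative Fourier transform. Thus, for every $\omega_0$,

$$\int\Delta(\omega-\omega_0)|\hat\mu(\omega)|^2d\omega\le\iint\hat\Delta(z-z')\,d\mu(z)\,d\mu(z')=\int\Delta|\hat\mu|^2\preceq1.$$

It follows that $\int_{|\omega|\le T}|\hat\nu|^2\preceq Th$ for all $T\ge1/h$, and so

$$\int_{T\le|\omega|\le2T}|\hat U|^2\preceq hT^{-2s}+T^{-3}\lesssim hT^{-2s}.$$

By Plancherel's theorem, with $T$ running through $2^j/h$ for $j\ge0$,

$$\|U(\cdot+u)-U\|_2^2\preceq\frac{u^2\varepsilon^2}{h^2}+\sum_T\min(1,u^2T^2)\,hT^{-2s}\lesssim u^2h^{2a}+h|u|^{2s}.$$

For $|u|\le h$ the first term on the right is at most the second. □

The increments of $g_\eta$ over a distance $u$ are uniformly $O(|u|^a)$. Lemmas 3.1 and 4.1 therefore show that w.o.p., for all $\eta\in H_n$ and $|\theta|,|\theta'|\le\varepsilon_n$,

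$$\sum g_\eta^2(X_i-\theta)\preceq\frac1h,\qquad\sum\big(g_\eta(X_i-\theta)-g_\eta(X_i-\theta')\big)^2\preceq\sigma^2(\theta-\theta'). \tag{4.1}$$

We next show that $F$ is approximately stationary. Contiguity cannot be used, because we need shifts much larger than $n^{-1/2}$. Instead we imitate a shift by reflecting a few observations.

LEMMA 4.2. *There is a constant $c_0>0$ such that the following holds. Given $|\tau|\le t\le\varepsilon_n$, one can couple $F$ with a process $F^*$, where $F^*(\tau+\cdot)$ has the law of $F$, so that for each $|\theta|\le t$, w.o.p.,*

$$|F^*(\theta)-F(\theta)|\le n^{-c_0}\big(\sigma(t)+nt^2+1\big).$$

PROOF. Construct i.i.d. pairs $(X_i,X_i^*)$, with $X_i^*$ having density $p(\cdot-\tau)$, as follows. By (3.1), the absolute values can be coupled so that they differ with probability $O(t^2)$. Call $i$ *exceptional* if they differ. Given $|X_i^*|=y$, the sign of $X_i^*$ must be positive with probability

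$$\frac{p(y-\tau)}{p(y-\tau)+p(y+\tau)}=\frac12+O(t),$$

uniformly in $y$. Generate the two signs from a common independent uniform variable. A nonexceptional index then has either $X_i^*=X_i$ or $X_i^*=-X_i$. Let $\delta_i$ indicate the second case, so that $\Pr(\delta_i=1|X_i)\lesssim t$.

Define $F^*$ as in (3.6), with $X_i^*$ in place of $X_i$. It suffices to bound $\sum\big(g_\eta(X_i^*-\theta)-g_\eta(X_i-\theta)\big)$ uniformly in $\eta\in H_n$. W.o.p. there are $\preceq nt^2+1$ exceptional indices, and by Lemma 4.1 each contributes at most $2n^{-c}$. The reflected indices contribute

$$\sum\delta_i\big(g_\eta(X_i+\theta)-g_\eta(X_i-\theta)\big).$$

Replace $g_\eta$ by $r_\eta$ in this sum. By (3.4), the Cauchy–Schwarz inequality, (4.1) and the second part of Lemma 3.1, the error is

$$\preceq\sigma(t)\,(nt\varepsilon^2+n^{-c})^{1/2}.$$

This is small enough, since $nt\varepsilon^2=t/h\preceq h^a$.

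The new sum, centred at its mean, is linear in $\eta$. By (a) and (3.3), applied to point masses, its absolute value is

$$\preceq(nt^{1+2s})^{1/2}+t^a+1/n\le(t/h)^{1/2}\sigma(t)+t^a+1/n .$$

It remains to bound the mean. Since $r_\eta-1$ is even, (3.1) gives

$$E\big[r_\eta(X_1^*-\theta)-r_\eta(X_1-\theta)\big]=\int(r_\eta(x)-1)\big(p(x+\theta-\tau)-p(x+\theta)\big)\,dx=O(t^2n^{-c}).$$

The exceptional event contributes $O(t^2n^{-c})$ to this expectation, and hence so does the event $\delta_1=1$. The mean of the sum is therefore $O(n^{-c}nt^2)$. □

Increments of $F$ between points symmetric about zero have a useful representation. Write $X_i=e_iS_i$ with $S_i=|X_i|$. The signs $e_i$ are fair and independent of $S=(S_1,\dots,S_n)$. For a given $t$ define

$$A_i(\eta)=\tfrac12\big(g_\eta(S_i-t)+g_\eta(S_i+t)\big),\qquad B_i(\eta)=\tfrac12\big(g_\eta(S_i-t)-g_\eta(S_i+t)\big),$$

$$\Phi(y)=\max_{\eta\in H_n}\sum\big(A_i(\eta)+y_iB_i(\eta)\big),\qquad y\in\mathbb R^n. \tag{4.2}$$

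The function $\Phi$ is convex and is determined by $S$. Moreover $F(t)=\Phi(e)$ and $F(-t)=\Phi(-e)$.

LEMMA 4.3. *W.o.p., for all $|\theta|\le\varepsilon_n$,*

$$|F(\theta)-F(0)|\preceq\sigma(\theta)+n^{-c}(1+n\theta^2).$$

PROOF. Fix $\theta$. By Lemma 4.2 with $\tau=\theta/2$, it suffices to bound $F(t)-F(-t)$ for $t=\theta/2$. By (4.1), w.o.p. the vector $S$ is such that $\Phi$ has Lipschitz constant $\preceq\sigma(\theta)$. Given $S$, the variables $\Phi(e)$ and $\Phi(-e)$ have the same law. By (b), both are within $\preceq\sigma(\theta)$ of a common median w.o.p. Finally, $|F(\theta)-F(\theta')|\lesssim n|\theta-\theta'|^a$, so a union bound over a grid of mesh $n^{-C}$ makes the estimate simultaneous in $\theta$. □

PROOF OF THEOREM 2.1(i) AND OF THE UPPER BOUNDS. We have

$$(nh)^{1/2}|\theta|^s=n^{(1-2s^2)/(4+4s)}\,(\sqrt n|\theta|)^s. \tag{4.3}$$

If $a>a^*$, the exponent of $n$ in the first factor on the right is negative. Then (3.6) and Lemmas 3.2 and 4.3 give, uniformly in $|\theta|\le\varepsilon_n$,

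$$\operatorname{pl}(\theta)-\operatorname{pl}(0)=\sqrt n\,\theta Z_n-\tfrac12nI\theta^2+o_P(1+n\theta^2).$$

Comparing $\hat\theta_n$ with zero shows that $\sqrt n\,\hat\theta_n=O_P(1)$. Comparing it next with $Z_n/(I\sqrt n)$ shows that $\sqrt n\,\hat\theta_n=Z_n/I+o_P(1)$ and $\lambda_n=Z_n^2/I+o_P(1)$. This proves (i).

If $a\le a^*$, the same lemmas give

$$0\le\tfrac12\lambda_n\le O_P(1)-\tfrac14nI\hat\theta_n^2+(\log n)^C(nh)^{1/2}|\hat\theta_n|^s .$$

Here $t_n\ge n^{-1/2}$ and $nt_n^2=(nh)^{1/2}t_n^s$. Hence, with probability tending to one,

$$|\hat\theta_n|\preceq t_n,\qquad\lambda_n\preceq nt_n^2. \tag{4.4}$$

□

**5. The gradient function.** Let $\tilde\eta$ maximize $\ell(0,\cdot)$, and put

$$D(z)=\sum\frac{\phi_z(X_i)}{p_{\tilde\eta}(X_i)}.$$

The fitted values $p_{\tilde\eta}(X_i)$ are unique, and $D\le n$ on $[m,M]$ [Lindsay (1983)]. The function $D$ depends on the data only through $S$. The inequality $\log x\le x-1$ gives

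$$\int(n-D)\,d\eta\le\operatorname{pl}(0)-\ell(0,\eta)\qquad\text{for every }\eta\in H. \tag{5.1}$$

Thus a nearly optimal $\eta$ must put most of its mass where $D$ is nearly equal to $n$. We show in this section that there are few such places. Locally $D$ is close to a rough Gaussian process plus an affine function, and such a process is unlikely to come close to its maximum at many separated points.

Let $W$ be the isonormal Gaussian process on $L_2(P)$, and let $Y(z)$ be a continuous version of $W(r_z)$. The next lemma is a quantitative form of the conditioning argument used to prove uniqueness of Gaussian maximizers; compare Kim and Pollard (1990).

LEMMA 5.1. *For every integer $k$ there are an integer $K$ and a constant $C$ such that the following holds for all small $d$. Let $J_1,\dots,J_k\subset[m,M]$ be closed intervals of length $d$ at mutual distances at least $Kd$. Then, for every affine function $l$ and every $x>0$,*

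$$\Pr\Big(\big|\max_{J_j}(Y-l)\big|\le xd^s\ \text{ for } j=1,\dots,k\Big)\le(Cx)^k .$$

PROOF. Take $K\ge4$. Write $J_j=[z_j,z_j+d]$ and define

$$\chi_j=d^{-1/2}\big(1_{[z_j-2d,\,z_j-d)}-1_{[z_j-d,\,z_j)}\big).$$

These functions have disjoint supports, and their norms are bounded away from zero and infinity. Hence the variables $\xi_j=W(\chi_j)/\|\chi_j\|$ are independent and standard normal. Their covariances with $Y$ are

$$\kappa_j(z)=\frac1{\|\chi_j\|\sqrt d}\int_{z_j-d}^{z_j}\big(\phi_z(y-d)-\phi_z(y)\big)\,dy .$$

By (2.1), $\kappa_j\ge cd^s$ on $J_j$. On the other intervals, $|\kappa_j|\le Cd^s(K^{a-1}+d^{1-a})$. For $K$ large and $d$ small we therefore have $\sum_{i\ne j}|\kappa_i|\le\frac12cd^s$ on $J_j$.

Condition on the process $Y-\sum\xi_j\kappa_j$, which is independent of $\xi$. Suppose that two values $\xi$ and $\xi'$ both lead to the event in the lemma, and choose $j$ to maximize $|\xi_j-\xi_j'|$. On $J_j$, the difference of the two corresponding paths of $Y$ has constant sign and absolute value at least $\frac12cd^s|\xi_j-\xi_j'|$. The two maxima differ by at least this amount, so $\max_i|\xi_i-\xi_i'|\le4x/c$. The event thus confines $\xi$ to a cube of side $4x/c$. □

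PROPOSITION 5.2. *Fix $C_2$ and $\gamma>0$, and let $t$ be a deterministic sequence with $n^{-1/2}\le t\le h$. With probability tending to one, the set*

$$\mathscr C=\{z\in[m,M]:n-D(z)\le(\log n)^{C_2}\sqrt n\,t^s\}$$

*meets at most $n^\gamma/h$ of the intervals $[jt,(j+1)t]$, $j\in\mathbb Z$.*

PROOF. We may assume that $\gamma$ is small. Let $\delta=\gamma/15$ and $L=\lceil n^\delta\rceil$. At level $j$, divide $[m,M]$ into closed intervals of length $d_j=(M-m)L^{-j}$. Stop at the last level $j^*$ with $d_{j^*}\ge tL^5$, so that $j^*\le1/\delta$. An interval at a level $j<j^*$ is called a *window*. It has $L$ *children* at level $j+1$. Since $s>1/2$, every length $d=d_j$ satisfies

$$L^{-2}d^s\ge L^{1/2}t^s\ge L^{1/2}n^{-1/2}. \tag{5.2}$$

Write $(D-n)/\sqrt n=Y_n+T$, where

$$Y_n(z)=\frac1{\sqrt n}\sum\big(r_z(X_i)-1\big),\qquad T(z)=\frac1{\sqrt n}\sum r_z(X_i)u_i,\qquad u_i=\frac{p(X_i)}{p_{\tilde\eta}(X_i)}-1 .$$

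The $u_i$ are bounded, and $\sum u_i^2\preceq1/h$ w.o.p. by Lemma 3.3 and (4.1). Since $\|r_z\|_V\lesssim1$, result (c) and partial integration provide a coupling under which, w.o.p.,

$$\sup_z|Y_n(z)-Y(z)+W(1)|\preceq n^{-1/2}. \tag{5.3}$$

*The Gaussian part.* We claim that there is a constant $q$ such that the following holds with probability tending to one. For every window, with children of length $d$, and every affine $l$ with coefficients bounded by $n^2$, fewer than $q$ children $J$ satisfy

$$\big|\max_J(Y-l)\big|\le L^{-2}d^s. \tag{5.4}$$

To see this, choose $k>7/\delta$, take $K$ from Lemma 5.1, and put $q=k(K+1)$. Among any $q$ children there are $k$ at mutual distances at least $Kd$. By (5.2), rounding the coefficients of $l$ to multiples of $1/n$ at most doubles the bound in (5.4). There are $O(n^6)$ rounded functions, at most $n$ windows, and at most $L^k$ choices of children in each window. By Lemma 5.1, the claim fails with probability $O(n^7L^kL^{-2k})$, which tends to zero.

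*The remainder.* Consider a window $V$ of length $v=Ld$. For each $x$, the function $z\mapsto r_z(x)$ can be approximated on $V$ by an affine function with error at most

$$w_V(x)=Cv^a\Big(1+\frac{\operatorname{dist}(|x|,V)}v\Big)^{a-2}+Cv^2 .$$

Indeed, use the value at the midpoint of $V$ if $\operatorname{dist}(|x|,V)\le v$, and the tangent at the midpoint otherwise. The coefficients are $O(v^{a-1})=O(\sqrt n)$. Consequently $T$ differs on $V$ from an affine function with coefficients $O(n)$ by at most

$$\omega_V=n^{-1/2}\sum_iw_V(X_i)|u_i| .$$

The interval counts noted after Lemma 3.1 give $\sum_iw_V(X_i)\lesssim nv^{1+a}$. Also $\sum_Vw_V(x)\lesssim v^a$ for every $x$, where the sum is over the windows of one level. By the Cauchy–Schwarz inequality,

$$\sum_V\omega_V^2\lesssim v^{1+a}\sum_iu_i^2\sum_Vw_V(X_i)\preceq v^{2s}/h .$$

Call $V$ *bad* if $\omega_V>\frac14L^{-2}d^s$. Then each level has $\preceq L^6/h$ bad windows.

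*The count.* Suppose that $V$ is not bad and that its child $J$ meets $\mathscr C$. Because $D\le n$,

$$-(\log n)^{C_2}t^s\le\max_J(Y_n+T)\le0 .$$

By (5.2) and (5.3), $J$ satisfies (5.4), with $l$ equal to $W(1)$ minus the affine approximation of $T$ on $V$. This $l$ is the same for all children of $V$. Its coefficients are bounded by $n^2$ on the event $|W(1)|\le n$. So fewer than $q$ children of $V$ meet $\mathscr C$.

Let $N_j$ be the number of intervals at level $j$ that meet $\mathscr C$. We have shown that

$$N_{j+1}\le qN_j+L^8/h .$$

The number of levels is bounded, so $N_{j^*}\lesssim L^8/h$. Since $d_{j^*}<tL^6$, the set $\mathscr C$ meets $O(L^{14}/h)=o(n^\gamma/h)$ of the intervals $[jt,(j+1)t]$. □

**6. The lower bound.** In this section $a<a^*$. Then $t_n$ exceeds $n^{-1/2}$ by a power of $n$. It is also smaller than $\varepsilon$ by a power of $n$, because $(2a+4)/(3-2a)>1+a$. For $n^{-1/2}\le t\le t_n$, the definition of $t_n$ and (4.3) give

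$$\sigma(t)\asymp(nh)^{1/2}t^s\ge nt^2\ge\sqrt n\,t,\qquad\sigma(t)\ge n^c,\qquad t^{1-2a}\le h. \tag{6.1}$$

The last inequality is a rearrangement of $(nh)^{1/2}t^s\ge\sqrt n\,t$.

We first show that the bound of Lemma 4.3 is nearly attained. Proposition 5.2 identifies, from $S$ alone, the observations whose signs matter. This provides one direction in which the function $\Phi$ increases steeply. Bounding fluctuations from below by perturbing the underlying variables is in the spirit of Chatterjee (2019).

PROPOSITION 6.1. *Let $t$ be a deterministic sequence with $n^{-1/2}\le t\le t_n$. For every $\gamma>0$,*

$$\Pr\big(|F(t)-F(-t)|\le n^{-\gamma}\sigma(t)\big)\to0 .$$

PROOF. It suffices to treat small $\gamma$. First we note that, w.o.p.,

$$\sup_{\eta\in H_n}\Big|\sum\big(g_\eta(X_i-t)-g_\eta(X_i)\big)\Big|\preceq\sqrt n\,t^s. \tag{6.2}$$

Indeed, by (3.4) and (4.1), replacing $g_\eta$ by $r_\eta$ costs $\preceq\sigma(t)h^{-1/2}\asymp\sqrt n\,t^s$. The resulting sum is linear in $\eta$. For a point mass, its mean is $O(nt^2)$ by symmetry and (3.1), and its variance is $O(nt^{2s})$ by (3.3). Now (6.2) follows from (a) and (6.1).

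Next we replace the signs in (4.2) by normal variables. Apply (c) to the signs, listed in increasing order of the $S_i$. This gives a standard normal vector $\xi$, independent of $S$, such that w.o.p. all partial sums of the $e_i-\xi_i$ in that order are $\preceq1$ in absolute value. Since $\|g_\eta\|_V\lesssim1$, summation by parts yields

$$\sup_\eta\Big|\sum(e_i-\xi_i)B_i(\eta)\Big|\preceq1,\qquad|\Phi(\pm\xi)-F(\pm t)|\preceq1. \tag{6.3}$$

Let $\eta$ be any maximizer in the definition of $\Phi(\xi)$. By (6.3), $F(t)-\sum g_\eta(X_i-t)\preceq1$. By (6.2) and Lemma 3.3, it follows that $\operatorname{pl}(0)-\ell(0,\eta)\preceq\sqrt n\,t^s$. Choose the constant $C_2$ in Proposition 5.2 large enough. Then (5.1) and Markov's inequality show that, w.o.p., every such maximizer satisfies

$$\eta(\mathscr C)\ge\tfrac12. \tag{6.4}$$

We now construct the direction. Let $\mathscr J$ be the set of $j$ for which $I_j=[jt,(j+1)t]$ meets $\mathscr C$. With probability tending to one, its cardinality $N$ is at most $n^\gamma/h$. Put $v_i=1$ if $S_i\in[(j-1)t,jt)$ for some $j\in\mathscr J$, and $v_i=0$ otherwise. The vector $v$ is determined by $S$. W.o.p. each of these intervals contains between $cnt$ and $Cnt$ of the $S_i$, so that $|v|^2\lesssim Nnt$.

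Let $x\in[(j-1)t,jt)$ with $j\in\mathscr J$. For $z\in I_j$ we have $0\le z-x\le2t$, and therefore $\phi_z(x-t)-\phi_z(x+t)\ge ct^a$. For all other $z$ this difference is nonnegative, because $\phi_z$ decreases on $(0,\infty)$. Since $p_\eta$ is bounded and $\log p$ is Lipschitz,

$$B_i(\eta)\ge ct^a\eta(I_j)-Ct\qquad\text{if }S_i\in[(j-1)t,jt).$$

For $\eta$ satisfying (6.4), summation gives

$$\langle B(\eta),v\rangle\ge cnt^{1+a}-CNnt^2 .$$

The second term is negligible against the first: by (6.1), $Nt^{1-a}\le n^\gamma t^a$, which tends to zero for small $\gamma$. Let $\bar v=v/|v|$, or any fixed unit vector if $v=0$. With probability tending to one, every maximizer in $\Phi(\xi)$ then satisfies

$$\langle B(\eta),\bar v\rangle\ge c\sqrt{n/N}\,t^s\ge b,\qquad\text{where } b=c\,n^{-\gamma/2}\sigma(t).$$

Since $(S,-\xi)$ has the same law as $(S,\xi)$, this also holds for the maximizers in $\Phi(-\xi)$.

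Given $S$, write $\xi=\xi^\perp+\zeta\bar v$, where $\zeta$ is standard normal and independent of $\xi^\perp$. Fix $S$ and $\xi^\perp$, and put

$$G(y)=\Phi(\xi^\perp+y\bar v)-\Phi(-\xi^\perp-y\bar v).$$

Call $y$ *good* if all maximizers in both terms satisfy $\langle B(\eta),\bar v\rangle\ge b$. We have shown that $\zeta$ is good with probability tending to one.

Let $y<y'$ both be good. Using a maximizer at $y$ for the first term, and one at $y'$ for the second, we obtain

$$\Phi(\xi^\perp+y'\bar v)\ge\Phi(\xi^\perp+y\bar v)+b(y'-y),$$

$$\Phi(-\xi^\perp-y\bar v)\ge\Phi(-\xi^\perp-y'\bar v)+b(y'-y).$$

Thus $G(y')-G(y)\ge2b(y'-y)$. The good points with $|G(y)|\le x$ therefore form a set of diameter at most $x/b$, and

$$\Pr\big(|\Phi(\xi)-\Phi(-\xi)|\le x\big)\le x/b+o(1).$$

Take $x=2n^{-\gamma}\sigma(t)$, so that $x/b\to0$. By (6.1), $x$ exceeds a positive power of $n$ if $\gamma$ is small. The errors in (6.3) are then $o(x)$, and the proposition follows. □

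It remains to turn large increments of $F$ into values that exceed $F(0)$. For this we use the fact that a stationary process cannot favour any one location for its maximum, a principle used for fractional Brownian motion by Molchan (1999).

PROOF OF THEOREM 2.1(ii). Fix $0<\delta<\frac12-\rho$ and a positive integer $K$. Choose $0<\gamma<\min(c_0,\delta/2)$, and put

$$t=n^{-\delta}t_n,\qquad u=n^{-\gamma}\sigma(t).$$

Then $1\le nt^2\le n^{-\delta}\sigma(t)$. Hence the error in Lemma 4.2, applied with $Kt$ in place of $t$, is $o(u)$.

Let $0<|k|\le K$. By Lemma 4.2 with $\tau=kt/2$, the increment $F(kt)-F(0)$ is w.o.p. within $o(u)$ of a variable distributed as $F(kt/2)-F(-kt/2)$. Proposition 6.1, applied with $\gamma/2$, gives

$$\Pr\big(|F(kt)-F(0)|\le2u\big)\to0. \tag{6.5}$$

Next consider the event

$$E=\{F(0)>F(kt)+2u\ \text{ for all }0<|k|\le K\}.$$

For $j\in\{0,\dots,K\}$, let $E_j$ be the event that $j$ is the unique maximizer of $k\mapsto F(kt)$ on $\{0,\dots,K\}$. Apply Lemma 4.2 with $\tau=jt$. The event $E$ has the same probability as

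$$\{F^*(jt)>F^*(jt+kt)+2u\ \text{ for all }0<|k|\le K\},$$

and this event implies $E_j$, apart from a set of vanishing probability. So $\Pr(E)\le\Pr(E_j)+o(1)$ for each $j$. Since the $E_j$ are disjoint, $\Pr(E)\le1/(K+1)+o(1)$.

Combine this with (6.5). With probability at least $K/(K+1)-o(1)$, there is a $k$ with $|k|\le K$ and $F(kt)>F(0)+2u$. By Lemma 3.2, $|\Lambda(kt)|\preceq nt^2$, which is smaller than $u$ by a power of $n$. With the same lower bound on the probability, (3.6) therefore gives

$$\operatorname{pl}(\hat\theta_n)-\operatorname{pl}(0)\ge u. \tag{6.6}$$

On the other hand, Lemmas 3.2 and 4.3 show that, w.o.p.,

$$\sup_{|\theta|\le n^{-\delta}t}\big(\operatorname{pl}(\theta)-\operatorname{pl}(0)\big)\preceq n^{-\delta s}\sigma(t)+nt^2 .$$

Since $\gamma<\delta/2<\delta s$, this supremum is $o(u)$. Hence (6.6) forces $|\hat\theta_n|>n^{-\delta}t$, and it also gives $\lambda_n\ge2u\ge nt^2$. As $K$ is arbitrary,

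$$\Pr\big(|\hat\theta_n|>n^{-\rho-2\delta},\ \lambda_n\ge n^{1-2\rho-2\delta}\big)\to1 .$$

Since $\delta$ can be taken arbitrarily small, this and (4.4) complete the proof. □

## REFERENCES

BALABDAOUI, F., DUROT, C. and JANKOWSKI, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25** 3276–3310.

BALL, K. and PAJOR, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces. London Math. Soc. Lecture Note Ser.* **158** 25–32. Cambridge Univ. Press.

CHATTERJEE, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* **47** 2140–2171.

FRANSSEN, S., NGUYEN, J. and VAN DER VAART, A. W. (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

GROENEBOOM, P. and HENDRICKX, K. (2018). Current status linear regression. *Ann. Statist.* **46** 1415–1444.

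KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

LAHA, N. (2019). Location estimation for symmetric log-concave densities. arXiv:1911.06225.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

MOLCHAN, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* **205** 97–111.

MURPHY, S. A. and VAN DER VAART, A. W. (1996). Likelihood inference in the errors-in-variables model. *J. Multivariate Anal.* **59** 81–108.

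MURPHY, S. A. and VAN DER VAART, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95** 449–465.

PRAKASA RAO, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* **39** 76–87.

RITOV, Y. (2024). A mixture of a normal distribution with random mean and variance: examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

TALAGRAND, M. (1996). A new look at independence. *Ann. Probab.* **24** 1–34.

VAN DER VAART, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* **24** 862–878.
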